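# Learning with Mislabeled Training Samples: An Elementary Proof of Strong Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pathak-Pal and Pal found that, when training samples are mislabeled, stochastic approximation estimates converge almost surely to convex combinations of the true class parameters. A short proof is given for the general $m$-class $N$-feature problem, assuming independent samples, labeling errors independent of the features within each class, finite second moments, and positive gains with $\sum a_t^2<\infty$ and $\sum a_t=\infty$. One elementary lemma on real sequences is applied twice, to the mean squared error and to the cube of the error along a sample path. No martingale theorem, maximal inequality, or law of large numbers is used. The condition $\sum a_t=\infty$, absent from the original statement, is shown to be necessary unless the statistic being averaged is almost surely constant.**

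## I. INTRODUCTION

A recursive estimate of a class parameter is only as reliable as the labels of the samples used to update it. Pathak-Pal and Pal [1] identified its limit under the mislabeling model of Chittineni [2]. Their main result [1, Proposition 1] says that the estimate tends almost surely (a.s.) to a convex combination of the parameters of all the classes, and that its mean squared distance from this combination converges. They prove it by checking seven conditions in two lemmas of Schmetterer [3], and the convergence argument itself lies inside those lemmas.

Two shorter routes are well known. That of Gladyshev [4] and of Robbins and Siegmund [5] builds a supermartingale from the squared error and invokes Doob's convergence theorem. It remains the standard method; see, for instance, Nguyen *et al.* [6]. The other, exemplified by Derman and Sacks [7], first controls the accumulated noise through a form of Kolmogorov's maximal inequality and then argues deterministically. In both, the step from moments to sample paths is supplied by a separate theorem.

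The present note makes that step directly. The usual mean square calculation already shows that the upward jumps of the *cube* of the error have a finite sum almost surely. Convergence then follows from the convergence of bounded monotone sequences.

The ingredients have precedents. The mean square calculation goes back to Robbins and Monro [8], and Lemma 1 below is a familiar deterministic case of [5]. The cube is borrowed from Tao's proof [9] that a square integrable function with bounded derivative tends to zero; see also Farkas and Wegner [10]. Combining a summable series of second moments with slow variation of the sample path is the idea of Davenport, Erdős, and LeVeque [11] and of Lyons [12]. A related lemma for sequences with increments $O(a_t)$ is due to Alber, Iusem, and Solodov [13]. What is contributed here is the use of the cube to handle unbounded random increments, with second moments only and with no monotonicity of the gains.

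One correction to [1] is needed. Its statement lists $\sum a_t^2<\infty$ but omits the usual companion condition $\sum a_t=\infty$, without which the asserted almost sure limit is wrong in general. Proposition 1 proves the mean square assertion under the listed hypotheses, and the almost sure assertion with this condition restored. Proposition 2 settles the case $\sum a_t<\infty$. Together they prove the original assertion in every case in which it is true.

## II. STATEMENT OF THE PROBLEM

There are $m$ classes $C_1,\dots,C_m$ and a feature vector $X\in\mathbb R^N$. Write $w$ for the true class of a sample and $\hat w$ for the label it carries. Norms are Euclidean. The assumptions are numbered as in [1].

- **A1)** In class $C_j$, the vector $X$ has a density $p_j$.
- **A2)** The $p_j$ belong to one parametric family, with $p_j$ corresponding to the parameter $\varphi_j\in\mathbb R^q$.
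- **A3)** There is a statistic $f:\mathbb R^N\to\mathbb R^q$ with $E(f(X)\mid w=j)=\varphi_j$ for every $j$.

Each label $k$ has positive probability. The training samples $X_1^{(k)},X_2^{(k)},\dots$ carrying it are independent, each with the law of $X$ given $\hat w=k$. For a fixed sequence of positive gains $a_t$, the estimates are

$$
\hat\varphi_1^{(k)}=f(X_1^{(k)}),\qquad
\hat\varphi_{t+1}^{(k)}=\hat\varphi_t^{(k)}-a_t\bigl(\hat\varphi_t^{(k)}-f(X_{t+1}^{(k)})\bigr),\quad t\ge1. \tag{1}
$$

The problem is to determine their behavior as $t\to\infty$.

## III. THE MODEL FOR LABELING ERRORS

Following [1], [2], put $\pi_j=P(w=j)$ and $\alpha_{kj}=P(\hat w=k\mid w=j)$. By Bayes' rule, a sample labeled $k$ comes from $C_j$ with probability

$$
\epsilon_{kj}=\frac{\pi_j\alpha_{kj}}{\sum_{l=1}^m\pi_l\alpha_{kl}}.
$$

The model makes one further assumption.

- **A4)** Given $w$, the vector $X$ is independent of $\hat w$.

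Splitting according to the true class gives

$$
p(x\mid\hat w=k)=\sum_{j=1}^m\epsilon_{kj}\,p_j(x), \tag{2}
$$

and therefore, by A3),

$$
E(f(X)\mid\hat w=k)=\sum_{j=1}^m\epsilon_{kj}\,\varphi_j=:\bar\varphi_k. \tag{3}
$$

## IV. CONVERGENCE OF THE ESTIMATES

The only auxiliary result needed concerns real numbers.

**Lemma 1:** *Let $a_t,b_t,u_t$, $t\ge T$, be nonnegative numbers with $\sum b_t<\infty$ and*

$$
u_{t+1}\le(1-a_t)u_t+b_t .
$$

*Then $u_t$ has a finite limit and $\sum a_tu_t<\infty$. If $\sum a_t=\infty$, the limit is zero.*

*Proof:* The numbers $s_t=u_t+\sum_{i\ge t}b_i$ satisfy $0\le s_{t+1}\le s_t-a_tu_t$. So $s_t$ decreases to a limit, $u_t$ has the same limit, and $\sum_{t\ge T} a_tu_t\le s_T$. A positive limit would force $\sum a_t<\infty$. ∎

**Proposition 1:** *In the setting of Sections II and III, assume A1)–A4) and*

- **A5)** $\sum_t a_t^2<\infty$;
- **A6)** $\rho_j=E(\|f(X)\|^2\mid w=j)<\infty$ *for every $j$.*

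*Then the following hold for each $k$.*

*a) The sequence $E\|\hat\varphi_t^{(k)}-\bar\varphi_k\|^2$ has a finite limit.*

*b) If $\sum_t a_t=\infty$, this limit is zero, and*

$$
\hat\varphi_t^{(k)}\longrightarrow\sum_{j=1}^m\epsilon_{kj}\,\varphi_j\qquad\text{a.s.}
$$

*Proof:* Fix $k$, and put $\psi_t=\hat\varphi_t^{(k)}-\bar\varphi_k$ and $\xi_t=f(X_t^{(k)})-\bar\varphi_k$. By (2), (3), and A6), the $\xi_t$ have mean zero and a common finite second moment $\sigma^2=E\|\xi_t\|^2$. The recursion (1) reads

$$
\psi_1=\xi_1,\qquad \psi_{t+1}=(1-a_t)\psi_t+a_t\xi_{t+1}. \tag{4}
$$

Thus $\psi_t$ is a linear combination of $\xi_1,\dots,\xi_t$, so it is square integrable and independent of $\xi_{t+1}$. Write

$$
r_t=\|\psi_t\|,\qquad d_t=a_t\|\xi_{t+1}\|,\qquad v_t=E\,r_t^2 .
$$

By A5), $a_t\le1$ from some index on. Only such $t$ are considered below.

*The mean square.* Square (4) and take expectations. The cross term vanishes by independence, leaving

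$$
v_{t+1}=(1-a_t)^2v_t+\sigma^2a_t^2\le(1-a_t)v_t+\sigma^2a_t^2 . \tag{5}
$$

Lemma 1 gives a), the first assertion of b), and $\sum a_tv_t<\infty$.

*The cube.* Since $r_t$ and $d_t$ are independent and $E\,d_t\le\sigma a_t$, termwise integration of a nonnegative series gives

$$
E\sum_t\bigl(r_t^2d_t+d_t^2\bigr)\le\sigma\sum_t a_tv_t+\sigma^2\sum_t a_t^2<\infty . \tag{6}
$$

Hence, almost surely, $\sum r_t^2d_t$ and $\sum d_t^2$ are finite. Then so is $\sum d_t^3$, because $d_t\to0$.

By (4), $r_{t+1}\le(1-a_t)r_t+d_t$. For $x,y\ge0$ we have

$$
(x+y)^3=x^3+y(3x^2+3xy+y^2)\le x^3+6y(x^2+y^2).
$$

As $0\le1-a_t\le1$, it follows that

$$
r_{t+1}^3\le(1-a_t)\,r_t^3+6\bigl(r_t^2d_t+d_t^3\bigr). \tag{7}
$$

The last term is summable on almost every sample path. On each such path Lemma 1 applies to $u_t=r_t^3$, and it gives $r_t\to0$ when $\sum a_t=\infty$. ∎

### Implications of Proposition 1

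In 1) and 2), assume A1)–A6) and $\sum a_t=\infty$.

1) With correct labels, $(\epsilon_{kj})$ is the identity matrix and the estimates are strongly consistent. In general the rows of this matrix are probability vectors, so each limit lies in the convex hull of $\varphi_1,\dots,\varphi_m$.

2) If $(\epsilon_{kj})$ has an inverse $(\gamma_{kj})$, then $\sum_j\gamma_{kj}\hat\varphi_t^{(j)}\to\varphi_k$ a.s., by linearity. This is the bias correction proposed in [1, Proposition 2].

3) Part a) and the identity in (5) also settle the case of summable gains, as follows.

**Proposition 2:** *Assume A1)–A6) and $\sum a_t<\infty$. Then $\hat\varphi_t^{(k)}$ converges almost surely and in mean square. Its limit equals $\bar\varphi_k$ a.s. if and only if $f(X_1^{(k)})$ is a.s. constant.*

*Proof:* Keep the preceding notation. By Proposition 1a), there is a $K\ge0$ with $v_t\le K^2$ for all $t$. The increment $\psi_{t+1}-\psi_t=a_t(\xi_{t+1}-\psi_t)$ therefore has $L^2$ norm, and hence $L^1$ norm, at most $(\sigma+K)a_t$. These bounds are summable, so $\psi_t$ converges a.s. and in $L^2$ to some $\psi_\infty$, with $E\|\psi_\infty\|^2=\lim v_t$.

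If $\sigma=0$, every $\psi_t$ vanishes a.s. If $\sigma>0$, choose $T\ge2$ with $\sum_{t\ge T}a_t\le\frac12$. The equality in (5) holds for every $t\ge1$. It gives $v_T\ge\sigma^2a_{T-1}^2>0$ and

$$
E\|\psi_\infty\|^2\ \ge\ v_T\prod_{t\ge T}(1-a_t)^2\ \ge\ v_T\Bigl(1-\sum_{t\ge T}a_t\Bigr)^2\ \ge\ \frac{v_T}{4}>0 .
$$

So $\psi_\infty$ is not a.s. zero. ∎

For example, take univariate normal classes of unit variance, with $f(x)=x$, $a_t=2^{-t}$, and any labeling that satisfies A4). Then A1)–A6) hold, but the estimates do not converge a.s. to $\bar\varphi_k$.

## V. DISCUSSION

The exponent three is chosen to match the mean square calculation. Squaring the inequality $r_{t+1}\le(1-a_t)r_t+d_t$ would produce a term $r_td_t$, whose sum that calculation does not control. Cubing produces $r_t^2d_t$, whose expectation is at most $\sigma a_tv_t$, and this is exactly the quantity that Lemma 1 has just shown to be summable. No third moment is needed, because (7) is never integrated.

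Table I compares the ways of passing from moments to almost sure convergence for the recursion (4).

**TABLE I. What Each Proof Requires**

| Route | Object studied | Source of almost sure convergence |
|---|---|---|
| Pathak-Pal and Pal [1] | $\psi_t$ | Two general stochastic approximation lemmas [3] |
| Supermartingale, as in [4], [5] | $r_t^2+\sigma^2\sum_{i\ge t}a_i^2$ | Doob's theorem, proved by an upcrossing or maximal inequality |
| Noise series, in the manner of [7] | $\sum a_t\xi_{t+1}$ | Kolmogorov's maximal inequality and series theorem, then a deterministic lemma |
| Section IV | $r_t^3$ | Displays (6) and (7), then Lemma 1 again |

The supermartingale proof is also brief once Doob's theorem is granted. It still needs the calculation (5), or its conditional form, and the argument of Lemma 1 to identify the limit. The proof in Section IV keeps these two steps and replaces Doob's theorem, together with its proof, by (6) and (7). It uses no filtrations, stopping times, or subsequences. Its only passage from expectations to sample paths is the fact that a nonnegative random variable with finite mean is finite almost surely.

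The argument has been given for the recursion (1), which is the subject of the main result of [1]. The restrictive updating schemes discussed at the end of that paper are not treated here.
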